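# The Price of Fixed Width: Sharp Bounds for Training Parallel Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex approaches to deep ReLU training replace one wide network by a sum of many sub-networks. Their complexity bounds are polynomial only when the sub-network width and the data rank are fixed. In this paper, we ask how much the optimal regularized objective increases when the width is fixed but the number of sub-networks is unlimited. We first show that on data of rank $r$, every sub-network is exactly a signed sum of sub-networks of width $r$ and the same depth. These are orthogonal compressions of its own weights, so no layer norm increases. We then determine the worst-case ratio between the optimal objectives at a fixed width $m$ and at width $M$, for depth $L$ and $n$ samples. The ratio is infinite for $m=1$, is $\Theta(n)$ for $2\le m<r$, is $\Theta(\min\{n,M^{(r-1)(L-2)}\})$ for $m\ge r\ge3$, and is bounded for $m\ge r=2$. Hence the rank is exactly the width at which the ratio becomes bounded in the sample size. Finally, for three layers and rank at least three, we prove that a constant ratio is attainable if and only if $m$ is at least a constant fraction of $M$.

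## 1. Introduction

Ergen & Pilanci (2021a) study sums of deep ReLU sub-networks, each ending in a single neuron. With enough sub-networks, the regularized training problem has no duality gap. The number of activation patterns of a sub-network is polynomial in the sample size when its width and the data rank are fixed. Among their limitations, the authors note that such an architecture may be closer in expressive power to a two-layer network than to a standard deep one.

This raises a question about the fixed-width hypothesis itself. Can many narrow sub-networks do the work of a wide one, and what does the regularizer charge for it? We answer this up to constant factors for every fixed rank, depth and width.

### 1.1 Related Work

Parallel architectures have been studied for their optimization properties (Haeffele & Vidal, 2017; Zhang et al., 2019; Wang et al., 2021; Ergen & Pilanci, 2021b). These works vary the number of sub-networks and take their width as given. Veit et al. (2016) view residual networks as ensembles of paths. Vardi et al. (2022) represent a wide network exactly by a single narrow one, at the expense of much greater depth.

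Another line of work compares norms at different depths and unlimited width. Ongie et al. (2020) give a three-layer function with infinite two-layer norm, and Parkinson et al. (2024) prove separations in high dimension. For univariate inputs, Nakhleh & Nowak (2026) show that depth changes the norm only by a constant factor. Our comparison is between widths, on a finite dataset of fixed rank.

### 1.2 Our Contributions

- We decompose any sub-network exactly into sub-networks of width $r$, without increasing the depth or any layer norm. For $r\ge3$, the number of terms is optimal up to a constant factor.
- We determine the order of the worst-case increase of the training objective caused by a fixed width $m$. Its behavior changes at $m=r$.
- We show that this order is the same for narrow networks of every fixed depth at least three.
- For three layers and growing $m$, we bound the increase above and below by powers of $M/m$.

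### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean. For $X\in\mathbb R^{n\times d}$, the vector $f(X)\in\mathbb R^n$ lists the values of $f$ on the rows of $X$.

Let $W=(W_1,\dots,W_{L-1})$ with $W_l\in\mathbb R^{M_{l-1}\times M_l}$, $M_0=d$ and $M_{L-1}=1$. The *sub-network* $f_W$ of depth $L$ is defined by
$$h_0=x,\qquad z_l=W_l^Th_{l-1},\qquad h_l=(z_l)_+,\qquad f_W(x)=h_{L-1}.$$
The $L$-th layer is a scalar output weight, which we write separately. The *width* is $\max_{1\le l\le L-2}M_l$.

Let $\mathcal B(L,m)$ be the set of sub-networks of depth $L$ and width at most $m$ with $\|W_l\|_F\le1$ for all $l$. Its members are positively homogeneous and 1-Lipschitz. Appending a neuron of weight one shows that $\mathcal B(L,m)\subseteq\mathcal B(L+1,m)$.

### 1.4 Overview of Our Results

After the rescaling in Lemma 1 of Ergen & Pilanci (2021a), their training problem with an unlimited number $K$ of sub-networks is
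$$P^*(L,m)=\inf_{K,\ c_k\in\mathbb R,\ f_k\in\mathcal B(L,m)}\ \frac12\Big\|\sum_{k=1}^Kc_kf_k(X)-y\Big\|^2+\beta\sum_{k=1}^K|c_k|. \tag{1}$$
We define the *price of width $m$* as
$$\Gamma=\sup\Big\{\frac{P^*(L,m)}{P^*(L,M)}\ :\ X\text{ has }n\text{ rows and rank at most }r,\ y\ne0,\ \beta>0\Big\}.$$
Passing to an orthonormal basis of the row space, we may assume $d\le r$. Adding zero rows with zero labels shows that $\Gamma$ is nondecreasing in $n$. Data with a single nonzero row give $\Gamma\ge1$.

**Theorem 1.** *Fix $r\ge2$, $m\ge1$ and $L\ge3$. For all $n\ge6$ and $M\ge r$,*
$$\Gamma=\begin{cases}\infty & \text{if } m=1,\\ \Theta(n)&\text{if } 2\le m<r,\\ \Theta\big(\min\{n,\ M^{(r-1)(L-2)}\}\big)&\text{if } m\ge r\ge3,\\ \Theta(1)&\text{if } m\ge r=2.\end{cases}$$
*The implied constants depend only on $r$, $m$ and $L$.*

The proof compares the two classes through the norm
$$\|z\|_{L,m}=\inf\Big\{\sum_k|c_k|\ :\ z=\sum_kc_kf_k(X),\ f_k\in\mathcal B(L,m)\Big\}.$$
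Upper bounds come from representations, and lower bounds from feasible points of the dual of (1). We allow the narrow network its own depth $L'$. Proofs not given in the text are in the supplementary material.

**Lemma 1.**

*(a) If $C\ge1$ and $\|f(X)\|_{L',m}\le C$ for every $f\in\mathcal B(L,M)$, then $P^*(L',m)\le C\,P^*(L,M)$.*

*(b) Suppose that $a>0$ and $|v^Tf(X)|\le a$ for every $f\in\mathcal B(L',m)$. Let $y=f^\star(X)\neq0$ with $f^\star\in\mathcal B(L,M)$. Then*
$$\liminf_{\beta\to0}\ \frac{P^*(L',m)}{P^*(L,M)}\ge\frac{v^Ty}{a}.$$

### 1.5 Prior Work on Exact Representation

Every continuous piecewise linear function on $\mathbb R^d$ is a signed sum of maxima of $d+1$ affine functions (Wang & Sun, 2005). Fewer arguments do not suffice (Hertrich et al., 2023; Koutschan et al., 2025), and Koutschan et al. (2024) characterize the minimal number for a given function. Brunck et al. (2026) recently proved that every maximum can be computed with two hidden layers; see also Zimmermann (2026).

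Two qualitative facts are therefore known. Some sub-network width depending only on $d$ suffices for exact representation, and widths below $d$ do not.

These results do not determine the value of (1). For a function with $p$ affine pieces, the general bound on the number of terms is $O(p^{d+1})$ (Koutschan et al., 2025), whereas we need a count linear in the number of activation patterns. In the plane, Zanotti (2025) obtains a linear count by decomposing a function into its local models at vertices and edges. That is the closest precedent for Lemma 2 below. On the negative side, non-representability on all of $\mathbb R^d$ gives no rate on $n$ samples. To our knowledge, neither the norm-preserving decomposition nor the order of $\Gamma$ was known.

## 2. Architectures with Fixed-Width ReLU Sub-networks

Let $s$ assign a sign in $\{-,0,+\}$ to each neuron of $f_W$. The *frozen network* $f^s$ replaces the ReLU of a neuron by the zero map if its sign is $-$, and by the identity if its sign is $+$. A neuron with sign $0$ keeps its ReLU and is called *live*.

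**Lemma 2.** *Let $W_1$ have rank $r\ge1$. Then $f_W=\sum_{s\in\mathcal S}\pm f^s$ on $\mathbb R^d$, where*
$$|\mathcal S|\le2\prod_{l=1}^{L-2}(2M_l+1)^{r-1}.$$
*Each $s\in\mathcal S$ has at most $r$ live neurons, one of which is the last neuron.*

A frozen network is still wide, but its identity neurons matter only through the few live neurons that follow them. They can therefore be compressed orthogonally.

Passing a signed number through a ReLU layer normally takes two neurons. In a parallel architecture it takes one, because every function $\Phi$ satisfies
$$\Phi(t)=\Phi\big((t)_+\big)+\Phi\big(-(-t)_+\big)-\Phi(0). \tag{2}$$
These observations give the following decomposition.

**Theorem 2.** *Let $W_1$ have rank $r\ge1$. Then*
$$f_W=\sum_{k=1}^K\pm f_{W^{(k)}},\qquad W_l^{(k)}=\big(Q^{(k)}_{l-1}\big)^TW_l\,Q^{(k)}_l,\qquad K\le9^{r(L-2)}\prod_{l=1}^{L-2}M_l^{r-1}.$$
*Here $Q_0^{(k)}=I_d$, $Q^{(k)}_{L-1}=1$, and every other $Q_l^{(k)}$ has at most $r$ columns, which are orthonormal. In particular, each term has width at most $r$, and $\|W_l^{(k)}\|_F\le\|W_l\|_F$.*

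A standard network of depth $L$ is a linear combination of one sub-network for each neuron in its last hidden layer. Theorem 2 thus unravels every bias-free standard ReLU network into a parallel network of width at most $d$ and the same depth.

### 2.1 Interpolation with Width Two

Below the rank there is no such identity. On finite data, however, width two always suffices at a cost linear in $n$, however the samples are spaced.

**Proposition 1.** *Let $X\in\mathbb R^{n\times r}$ with $r\geq2$, and let $f$ be positively homogeneous and 1-Lipschitz. Then $\|f(X)\|_{3,2}\le C_r\,n$.*

In rank two the cost is bounded. This is a circular version of the univariate phenomenon of Nakhleh & Nowak (2026), included to complete the classification.

**Proposition 2.** *If $X\in\mathbb R^{n\times2}$ and $f\in\mathcal B(L,M)$, then $\|f(X)\|_{3,2}\le7^L$.*

### 2.2 Dual Certificates

Every $f\in\mathcal B(L',m)$ is linear on each component of the complement of at most $\nu$ hyperplanes through the origin, where
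$$\nu=mL'\,2^{mL'}\ \text{ in general},\qquad \nu=3m^{r-1}\ \text{ if }L'=3\text{ and }d\le r. \tag{3}$$
For the first bound, take the kernel of each nonzero linear function that a preactivation equals under some activation pattern. For the second, take the $m$ first-layer hyperplanes and one more for each of their at most $2m^{r-1}$ regions (Cover, 1965). We call these the *crease hyperplanes* of $f$.

Both certificates add up many small tests. One wide sub-network responds to all the tests, whereas a narrow one responds to $O(\nu)$ of them. The next two propositions hold with the narrow network at any depth $L'\ge3$.

Below the rank, we repeat a single test at many scales.

**Proposition 3.** *If $d=m+1\le\min\{r,M\}$, then*
$$\Gamma\ge\frac{\lfloor n/2^{d+1}\rfloor}{2^dd^3\nu}.$$

Thus a competitor with just one more neuron can be better by a factor of order $n$. At or above the rank, we instead place one test on each crease of a wide sub-network.

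**Proposition 4.** *Let $r\ge3$ and $M\ge2r$. Put $q=\lfloor(M-2)/(r-1)\rfloor$ and $J=\lceil q^{L-2}/2\rceil^{r-1}$. Then*
$$\Gamma\ge\frac{\min\{\lfloor n/3\rfloor,\ J\}}{2^{(L+1)/2}\,r\,\nu}.$$
*Moreover, some $f^\star\in\mathcal B(L,M)$ on $\mathbb R^r$ is not a linear combination of fewer than $J/\nu$ members of $\mathcal B(L',m)$.*

For fixed $r$ and $L$, we have $J=\Theta(M^{(r-1)(L-2)})$. So the number of terms in Theorem 2 is optimal in order, even if any other fixed width and depth are allowed.

### 2.3 Other Depths and Growing Widths

The following is the only statement that uses the theorem of Brunck et al. (2026).

**Corollary 1.** *For any fixed $L'\ge3$, Theorem 1 remains true when $P^*(L,m)$ is replaced by $P^*(L',m)$ in the definition of $\Gamma$. The constants then also depend on $L'$.*

For three layers, we can also let $m$ grow with $M$.

**Theorem 3.** *Let $L=3$ and $r\ge3$. There are $c,C,\alpha>0$, depending only on $r$, such that for all $r\le m\le M$,*
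$$c\,(M/m)^{r-1}\ \le\ \sup_n\Gamma\ \le\ C\,(M/m)^{\alpha}.$$

## 3. A Six-Point Example

Let the rows of $X$ be $\pm e_1$, $\pm e_2$ and $\pm(e_1+e_2)$ in $\mathbb R^2$. Write $o_f(x)=f(x)-f(-x)$, and define $v\in\{\pm1\}^6$ by
$$v^Tf(X)=o_f(e_1)+o_f(e_2)-o_f(e_1+e_2).$$
A sub-network of width one and any depth has the form $(u^Tx)_+$. Its $o_f$ is linear, so $v^Tf(X)=0$.

Now take $y=f^\star(X)$ for
$$f^\star(x)=\tfrac12\big((x_1)_+-(x_2)_+\big)_+\in\mathcal B(3,2).$$
Then $v^Ty=1/2$. By the Cauchy–Schwarz inequality, for every $\beta>0$ and every $L'$,
$$P^*(L',1)\ge\tfrac1{48},\qquad\text{whereas}\qquad P^*(3,2)\le\beta.$$
This proves the first case of Theorem 1.

**Remark 1.** The example bears on the convex program in Theorem 1 of Ergen & Pilanci (2021a). As printed, that program imposes the second-layer sign constraint on each block $w^\pm_{ijl}$ separately, rather than on the sum over the neurons of a sub-network. Its constraints then force
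$$D_{2l}D_{1ij}Xw^+_{ijl}=(Xw^+_{ijl})_+,\qquad D_{2l}D_{1ij}Xw^-_{ijl}=0.$$
Its value is therefore at least $P^*(3,1)$. On this example, with $\beta<1/48$, it differs from the non-convex value at every width $m_1\ge2$. All our results concern the non-convex problem (1), and none uses that program.

## 4. Concluding Remarks

We determined the order of the increase in the optimal objective caused by fixing the sub-network width. Once the width reaches the rank of the data, a parallel architecture reproduces every wider one exactly, at a cost independent of the sample size. Below the rank, the worst-case cost grows at least linearly with the number of samples.

**Limitations:**

- Theorem 1 is sharp for fixed $r$, $m$ and $L$. Its constants grow rapidly with these parameters.
- For growing $m$, we have not determined the exponent in Theorem 3. We do not know whether $\alpha=r-1$ is admissible.
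- Our lower bounds use very closely spaced samples and small $\beta$. The price on random data may be much lower.
- We use the regularizer of Ergen & Pilanci (2021a). Weight decay on all layers leads to a different comparison.

## A. Supplementary Material

### A.1 Proof of Lemma 1

For (a), replace each wide sub-network by a combination of narrow ones with the same values on $X$. The loss is unchanged, and the penalty is multiplied by at most $C$, up to an arbitrarily small error.

For (b), note that $P^*(L,M)\le\beta$. A narrow network with output $z$ has $\sum_k|c_k|\ge v^Tz/a$. Therefore
$$P^*(L',m)\ge\min_z\Big\{\frac12\|z-y\|^2+\frac\beta a\,v^Tz\Big\}=\frac\beta a\,v^Ty-\frac{\beta^2\|v\|^2}{2a^2}.$$
Divide by $\beta$ and let $\beta\to0$. ∎

### A.2 Proof of Lemma 2

Every $f^s$ depends only on the projection of $x$ onto the column space of $W_1$, so we may assume $d=r$. Add biases, so that $z_l=W_l^Th_{l-1}+b_l$. Denote the resulting networks by $f_b$ and $f_b^s$.

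**Cells.** Let $C_s$ be the set of inputs whose preactivations have sign vector $s$. Cutting by one neuron at a time shows that the nonempty $C_s$ are the relative interiors of the cells of a polyhedral complex $\mathcal C$ covering $\mathbb R^r$. This is the canonical complex of Grigsby & Lindsey (2022). Every preactivation is affine on each cell.

Let $\mathcal C'$ be the complex defined in the same way by the first $L-2$ layers. Since $W_1$ has rank $r$, no cell of either complex contains a line.

**Choice of biases.** Let $N$ be the number of neurons. The biases are a piecewise linear function of the input and the preactivations:
$$b_1=z_1-W_1^Tx,\qquad b_l=z_l-W_l^T(z_{l-1})_+\quad(l\ge2).$$
The pairs $(x,z)\in\mathbb R^r\times\mathbb R^N$ in which $z$ has more than $r$ zero entries lie in finitely many subspaces of dimension $N-1$. Their image in $\mathbb R^N$ is a null set. Hence, for almost every $b$, each nonempty $C_s$ has at most $r$ zeros in $s$.

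By Fubini's theorem, we can fix $b_1,\dots,b_{L-2}$ so that this holds for almost every $b_{L-1}$. This fixes $\mathcal C'$. Choose such a $b_{L-1}$ so negative that $z_{L-1}<0$ at every vertex of $\mathcal C'$.

**Inclusion–exclusion.** For a face $F$ of a full-dimensional polyhedron $P$, let $T_FP$ be the set of points satisfying the facet inequalities that are tight on $F$. The Brianchon–Gram theorem (see Beck & Robins, 2007) states that a polytope satisfies $\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{T_FP}$, summed over its nonempty faces.

If $P$ is unbounded but contains no line, the same formula holds with the sum restricted to bounded faces. To see this at a point $x$, truncate $P$ to a polytope by a half-space containing $x$ and all vertices in its interior. Each unbounded face produces two faces of consecutive dimensions, whose terms cancel at $x$.

Let $\ell_P$ be the affine function that equals $f_b$ on a maximal cell $P$. For $x$ outside finitely many hyperplanes,
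$$f_b(x)=\sum_P\mathbf 1_P(x)\,\ell_P(x)=\sum_{F\text{ bounded}}(-1)^{\dim F}\sum_{P\supseteq F}\mathbf 1_{T_FP}(x)\,\ell_P(x).$$
Let $C_s$ be the relative interior of $F$, and take $p\in C_s$. The inner sum equals $f_b(p)+f_b'(p;x-p)$, where the second term is the one-sided directional derivative.

The network $f_b^s$ agrees with $f_b$ near $p$. Moreover, $f_b^s(p+w)-f_b^s(p)$ is positively homogeneous in $w$, because all live preactivations vanish at $p$. So the inner sum is $f_b^s(x)$. By continuity,
$$f_b=\sum_{C_s\ne\emptyset\text{ bounded}}(-1)^{\dim C_s}f_b^s\quad\text{on }\mathbb R^r.$$
Since $\varepsilon f_b^s(x/\varepsilon)=f^s_{\varepsilon b}(x)\to f^s(x)$ as $\varepsilon\downarrow0$, the same identity holds with the biases deleted.

**The last neuron.** A vertex of $\mathcal C$ at which $z_{L-1}\ne0$ is a vertex of $\mathcal C'$. Hence $z_{L-1}\le0$ at all vertices of $\mathcal C$, and thus on all bounded cells. Cells with $z_{L-1}<0$ contribute $f^s=0$. Let $\mathcal S$ index the remaining bounded cells. In each of them the last neuron is live.

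**Counting.** Each $s\in\mathcal S$ is determined by the relatively open cell of $\mathcal C'$ containing $C_s$. That cell is unbounded, since $z_{L-1}<0$ on the bounded cells of $\mathcal C'$.

Choose a linear function $\lambda$ that is unbounded on every unbounded cell of $\mathcal C'$. For large $R$, each such cell meets one of the two hyperplanes $\{\lambda=\pm R\}$. On a space of dimension $r-1$, a list of $M_l$ affine functions has at most
$$\sum_{i\le r-1}2^i\binom{M_l}{i}\le(2M_l+1)^{r-1}$$
sign vectors. Applying this layer by layer on the two hyperplanes gives the bound on $|\mathcal S|$. ∎

### A.3 Proof of Theorem 2

Fix $s\in\mathcal S$, and let $h_l$ and $z_l$ now refer to $f^s$. In layer $l\le L-2$, let $Z_l$ be the set of live neurons and $A_l$ the set of identity neurons. Let $D_l$ be the coordinate projection onto $A_l$. Define subspaces backwards by
$$S_{L-1}=\mathbb R,\qquad S_l=\operatorname{span}\{e_j:j\in Z_l\}\oplus D_lW_{l+1}S_{l+1}.$$
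Then $\dim S_l\le1+\sum_{i=l}^{L-2}|Z_i|\le r$. Let the columns of $Q_l$ be the vectors $e_j$, $j\in Z_l$, followed by an orthonormal basis of $D_lW_{l+1}S_{l+1}$.

The vector $Q_l^Th_l$ is obtained from $Q_l^Tz_l$ by applying ReLU to the first $|Z_l|$ coordinates and the identity to the others. The residual $h_l-Q_lQ_l^Th_l$ is supported on $A_l$ and orthogonal to $D_lW_{l+1}S_{l+1}$. It is therefore orthogonal to $W_{l+1}S_{l+1}$, which gives
$$Q_{l+1}^Tz_{l+1}=(Q_l^TW_{l+1}Q_{l+1})^T\,Q_l^Th_l.$$
Thus $f^s$ is computed by the network with weights $Q_{l-1}^TW_lQ_l$, in which at most $r(L-2)$ neurons have the identity as their activation.

Remove these neurons one at a time. For a fixed input, apply (2) with $t$ the neuron's preactivation and $\Phi$ the network output as a function of the neuron's value. This gives three networks:

1. In the first, the neuron becomes a ReLU.
2. In the second, it becomes a ReLU and its column of $Q_l$ is negated.
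3. In the third, its column of $Q_l$ is deleted.

A network with an empty layer is zero and is discarded. Each $f^s$ yields at most $3^{r(L-2)}$ terms of the stated form, so
$$K\le2\cdot3^{r(L-2)}\prod_{l=1}^{L-2}(3M_l)^{r-1}\le9^{r(L-2)}\prod_{l=1}^{L-2}M_l^{r-1}.\qquad∎$$

### A.4 Proof of Proposition 1

By homogeneity, we may assume that the rows of $X$ form a set $S$ of distinct unit vectors. All constants depend only on $r$. We combine a Fourier representation in the manner of Barron (1993) with a count of nested nets, as in Har-Peled & Mendel (2006).

**One bump has bounded cost.** Let $\delta\le1/8$. Let $\psi$ be smooth, supported within distance $2\delta$ of a unit vector, and have derivatives of each order $j\ge0$ bounded by $C_j\delta^{-j}$. We claim that
$$\|\delta\psi(X)\|_{3,2}\le C. \tag{4}$$

Rotate the center to $e_r$, write $x=(x',x_r)$, and put $D=r-1$. For $z\in\mathbb R^D$, define
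$$\phi(z)=\|(\delta z,1)\|\ \psi\big((\delta z,1)/\|(\delta z,1)\|\big).$$
This function is supported in $\|z\|\le3$, and its derivatives are bounded independently of $\delta$. On the sphere,
$$\delta\psi(x)=\mathbf 1[x_r>0]\ \delta x_r\,\phi\big(x'/(\delta x_r)\big).$$

Fourier inversion in polar coordinates gives $\phi(z)=\int_{\|\omega\|=1}\rho_\omega(\omega^Tz)\,d\omega$, where
$$\rho_\omega(t)=(2\pi)^{-D}\operatorname{Re}\int_0^\infty\hat\phi(s\omega)\,s^{D-1}e^{ist}\,ds.$$
Both $\rho_\omega$ and $\rho_\omega'$ vanish at infinity. The amplitude $\hat\phi(s\omega)s^{D+1}$ of $\rho''_\omega$ vanishes to second order at $s=0$. Three integrations by parts therefore give $|\rho_\omega''(t)|\le C(1+|t|)^{-3}$. It follows that $\int\rho_\omega''=0$ and
$$\rho_\omega(u)=\int_{\mathbb R}\rho_\omega''(t)\,\big[(u-t)_+-(u)_+\big]\,dt.$$
Consequently, on the sphere, $\delta\psi=\iint\rho_\omega''(t)\,\mathbf 1[x_r>0]\,(A-B)\,dt\,d\omega$, where
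$$A=(\omega^Tx'-t\delta x_r)_+,\qquad B=(\omega^Tx')_+.$$

The difference $A-B$ is zero or has the sign of $-tx_r$. So $\mathbf 1[x_r>0](A-B)$ equals $(A-B)_+$ for $t<0$, and equals $-(B-A)_+$ for $t>0$. Up to sign, each of these lies in $2(1+|t|)\,\mathcal B(3,2)$. The triangle inequality for the integral proves (4).

**The data need $O(n)$ bumps.** Choose nested sets $N_3\subseteq N_4\subseteq\dots\subseteq S$, where $N_k$ is maximal among subsets with pairwise distances at least $2^{-k}$. Put $N_k=\emptyset$ for $k<3$.

Fix a smooth $\chi:\mathbb R^r\to[0,1]$ that equals one on the unit ball and zero outside the ball of radius two. Order the points of $N_k$, and define
$$\chi_{k,p}(x)=\chi(2^k(x-p)),\qquad\theta_{k,p}=\chi_{k,p}\prod_{p''<p}(1-\chi_{k,p''}).$$
Then $\sum_p\theta_{k,p}=1$ on $S$. The supports have bounded overlap, so the derivatives of $\theta_{k,p}$ of order $j$ are at most $C_j2^{kj}$. For large $k$, the sum $\sum_pf(p)\theta_{k,p}$ equals $f$ on $S$. Telescoping gives, on $S$,
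$$f=\sum_{p\in N_3}f(p)\,\theta_{3,p}+\sum_{k\ge3}\ \sum_{p\in N_k,\ p'\in N_{k+1}}\big(f(p')-f(p)\big)\,\theta_{k,p}\,\theta_{k+1,p'}.$$

A nonzero term of the second sum has $0<\|p-p'\|\le3\cdot2^{-k}$. Its coefficient is thus at most $3\cdot2^{-k}$, and (4) bounds its cost by a constant. The same bound holds for the at most $n$ terms of the first sum.

In such a pair, $p$ and $p'$ cannot both belong to $N_{k-2}$, so one of them lies in $N_{k+1}\setminus N_{k-2}$. Each point of $S$ does so for at most three values of $k$. For each of these values, it has boundedly many points of $N_{k+1}$ within distance $3\cdot2^{-k}$. Hence there are $O(n)$ nonzero terms. ∎

### A.5 Proof of Proposition 2

For a homogeneous piecewise linear function $g$ on $\mathbb R^2$, let $V(g)$ be the sum of the norms of the jumps of $\nabla g$ across rays. Put $N(g)=V(g)+\operatorname{Lip}(g)$.

Consider a maximal arc of the unit circle on which $g>0$. The one-sided gradients $a_1,a_2$ at its endpoints are tangent to the circle and point into the arc. If the arc has length at most $\pi/2$, then $a_1^Ta_2\le0$. In that case $\|a_1\|+\|a_2\|\le\sqrt2\,\|a_1-a_2\|$, which is at most $\sqrt2$ times the sum of the jumps inside the arc. At most three arcs are longer. Hence
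$$V\big((g)_+\big)\le3V(g)+6\operatorname{Lip}(g),\qquad N\big((g)_+\big)\le7N(g).$$
Since $N$ is a seminorm, the Cauchy–Schwarz inequality applied in each layer gives $V(f)\le\sqrt2\cdot7^{L-1}$.

For $a,b>0$ with $a^2+b^2=1$, consider the tent
$$\big(\min\{ax_1,bx_2\}\big)_+=\big((ax_1)_+-(ax_1-bx_2)_+\big)_+\in2\,\mathcal B(3,2).$$
It vanishes outside the open positive quadrant. Inside that quadrant it has one gradient jump, of norm one.

Subtract multiples of such tents and their reflections to remove all jumps of $f$ in the open quadrants. This costs at most $2V(f)$. The remainder is linear on each quadrant and equals $f$ on the axes, so it is $\sum_{i,\pm}f(\pm e_i)(\pm x_i)_+$. The total cost is at most $2V(f)+4\le7^L$. ∎

### A.6 Proof of Proposition 3

We use a finite-difference version of the flag invariants of Koutschan et al. (2024). Work in $\mathbb R^d$ with $d=m+1$. Put $\kappa=(8d)^{-2}$ and $E_t=\operatorname{diag}(\kappa^t,\kappa^{2t},\dots,\kappa^{dt})$. For integers $t\ge1$, define
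$$\Lambda_t(f)=\kappa^{-dt}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_{d-1}\,\Big[f\big(E_t(\epsilon+\epsilon_de_d)\big)-f(E_t\epsilon)\Big].$$
This uses $2^{d+1}$ samples, and $|\Lambda_t(f)|\le2^d$ for every 1-Lipschitz $f$. Let $T=\lfloor n/2^{d+1}\rfloor$, and define $X$ and $v$ by $v^Tf(X)=\sum_{t=1}^T\Lambda_t(f)$.

**The wide network.** Let
$$f^\star(x)=\frac1d\Big((x_d)_+-\sum_{i<d}(-x_i)_+\Big)_+\in\mathcal B(3,d)\subseteq\mathcal B(L,M).$$
All samples have $|x_d|<|x_i|$ for $i<d$. So on the samples, $f^\star$ equals $(x_d)_+/d$ when $x_1,\dots,x_{d-1}>0$, and zero otherwise. Hence $\Lambda_t(f^\star)=1/d$ for every $t$.

**A narrow network.** Let $f\in\mathcal B(L',m)$. Its first layer has fewer than $d$ neurons, so $f$ is invariant under translation along some $w\ne0$.

Call a nonzero vector $u$ *dominated* if some index $i$ satisfies $|u_i|\ge8d\,|u_j|$ for all $j\ne i$. Call $t$ *good* if $E_t^{-1}w$ is dominated, and $E_tu$ is dominated for the normal $u$ of every crease hyperplane of $f$.

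A vector that is not dominated has two nonzero coordinates whose absolute ratio lies in $(1/(8d),8d)$. For each of our vectors and each pair of coordinates, this ratio changes monotonically with $t$, by a factor of at least $(8d)^2$ per step. So at most $(\nu+1)\binom d2$ values of $t$ are not good.

Let $t$ be good, and put $\tilde f=f\circ E_t$. Consider the boxes
$$R_\epsilon=\{x:\ 1/2\le\epsilon_jx_j\le2\text{ for all }j\}.$$
A hyperplane through the origin with a dominated normal misses every box. Thus $\tilde f$ is linear on each $R_\epsilon$, say with gradient $\nabla_\epsilon$, and
$$\Lambda_t(f)=\kappa^{-dt}\sum_\epsilon\epsilon_1\cdots\epsilon_d\,(\nabla_\epsilon)_d.$$
Scale $E_t^{-1}w$ to a vector $w'$ whose dominating coordinate is $w_i'=1$. If $\epsilon_i=-1$, then $\epsilon+2w'$ lies in the interior of the box obtained by flipping $\epsilon_i$. Since $\tilde f$ is invariant along $w'$, the gradient $\nabla_\epsilon$ does not depend on $\epsilon_i$. Hence $\Lambda_t(f)=0$.

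We conclude that $|v^Tf(X)|\le2^d(\nu+1)\binom d2\le2^dd^2\nu$, whereas $v^Tf^\star(X)=T/d$. Lemma 1(b) completes the proof. ∎

### A.7 Proof of Proposition 4

We use the sawtooth maps of Montúfar et al. (2014). One input is compressed so strongly that all the creases we count keep a gradient jump comparable to the norm of the whole network.

**The wide network.** On $[0,1]$, let
$$T_q(t)=\operatorname{dist}(qt,2\mathbb Z)=q(t)_++2q\sum_{i=1}^{q-1}(-1)^i(t-i/q)_+.$$
Then $T_q\circ T_{q'}=T_{qq'}$. So for $N=q^{L-2}$, the map $T_N$ is computed by $L-2$ layers of $q$ neurons.

Write $x=(\xi_1,\dots,\xi_{r-2},\eta,\tau)$. One extra neuron per layer carries $\tau>0$ and supplies the biases. Fix $\gamma_1,\dots,\gamma_{r-2}\in[2,3]$ that are linearly independent over $\mathbb Q$.

For $0<\delta<1$, there is then a bias-free network $G_\delta$ with $L-2$ hidden layers of width $(r-1)q+1$ and a linear output such that
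$$G_\delta(x)=\delta\,T_N(\eta/\delta)-\sum_k\gamma_kT_N(\xi_k)\qquad\text{for }\tau=1,\ \eta\in[0,\delta],\ \xi\in[0,1]^{r-2}.$$
Its first term is the homogenized sawtooth network applied to $(\eta,\delta\tau)$. The weights of $G_\delta$ are therefore bounded independently of $\delta$.

Multiply each of its $L-1$ weight matrices by $\delta^{1/(L-1)}$. The result computes $\delta G_\delta$, and for small $\delta$ all its Frobenius norms are at most one. Fix such a $\delta$ outside the rational span of the $\gamma_k$. Adding one neuron per layer to carry $(\eta)_+$, we obtain
$$g=(\eta)_++\delta G_\delta,\qquad f^\star=2^{-(L-1)/2}(g)_+\in\mathcal B(L,M).$$

**Its creases.** Put $u=\eta/\delta$ and $I_i=(2i/N,(2i+1)/N)$ for $0\le i<\lceil N/2\rceil$. Consider the $J$ open boxes in $\{\tau=1\}$ given by $u\in I_j$ and $\xi_k\in I_{i_k}$. On such a box,
$$g/\delta=u+\delta(Nu-2j)-\sum_k\gamma_k(N\xi_k-2i_k).$$
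The sum of the first two terms lies in $(0,2)$. The last sum takes every value in $(0,\sum_k\gamma_k)$, an interval that contains $(0,2)$. Hence $g$ vanishes somewhere in each box.

These $J$ affine functions have the same linear part, and their constant terms are distinct by rational independence. Passing to the cones over the boxes, we obtain distinct linear hyperplanes $H_1,\dots,H_J$. Each $H_i$ contains a nonempty relatively open set $F_i$ near which $g$ is linear, with $g=0$ on $F_i$ and $\partial_\eta g=1+\delta N\ge1$.

If $f^\star$ is a combination of $K$ narrow sub-networks, then each $H_i$ is a crease hyperplane of one of them. Thus $K\ge J/\nu$.

**The certificate.** Let $J'=\min\{\lfloor n/3\rfloor,J\}$. Successively choose $p_i\in F_i$ for $i\le J'$, avoiding every other $H_j$ and the span of any $r-1$ or fewer earlier points. This is possible because no such span contains $H_i$: it has dimension at most $r-1$, and the earlier points lie outside $H_i$. Any $r$ of the chosen points are then linearly independent.

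Let $e$ be the unit vector of the coordinate $\eta$. Choose $\kappa>0$ so small that two conditions hold:

- The function $g$ is linear on each segment $[p_i-\kappa e,\,p_i+\kappa e]$.
- No hyperplane through the origin meets $r$ of these segments. This can be arranged by continuity of determinants.

Define $X$ and $v$ by
$$v^Tf(X)=\sum_{i=1}^{J'}\frac{f(p_i+\kappa e)-2f(p_i)+f(p_i-\kappa e)}{\kappa}.$$
Then $v^Tf^\star(X)\ge2^{-(L-1)/2}J'$.

For $f\in\mathcal B(L',m)$, each summand has absolute value at most two. It vanishes unless its segment meets a crease hyperplane of $f$. Hence $|v^Tf(X)|\le2(r-1)\nu$, and Lemma 1(b) applies. ∎

### A.8 Proofs of Theorem 1 and Corollary 1

Section 3 settles $m=1$. For the remaining upper bounds we apply Lemma 1(a):

- Proposition 1 gives $\Gamma=O(n)$ for every $m\ge2$.
- Proposition 2 gives $\Gamma=O(1)$ for $m\ge r=2$.
- Theorem 2 gives $\Gamma\le9^{r(L-2)}M^{(r-1)(L-2)}$ for $m\ge r$.

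The lower bounds are Propositions 3 and 4, together with $\Gamma\ge1$ when $n$ or $M$ is bounded. This proves Theorem 1.

All of these bounds, except the one from Theorem 2, already hold for narrow networks of any depth $L'\ge3$. For Corollary 1, it therefore suffices to express each $f\in\mathcal B(L,r)$ on $\mathbb R^r$ through $\mathcal B(3,r)$, with total coefficient bounded in terms of $r$ and $L$.

Such an $f$ has at most $p=2^{rL}$ linear pieces, each of norm at most one. Every continuous piecewise linear function on $\mathbb R^r$ is a minimum of maxima of subsets of its pieces (Ovchinnikov, 2002). Apply the identity
$$\min_ia_i=\sum_{I\ne\emptyset}(-1)^{|I|+1}\max_{i\in I}a_i.$$
This writes $f$ as a signed sum of at most $2^{2^p}$ functions $\max_i(Ax)_i$, where $A\in\mathbb R^{p\times r}$ and $\|A\|_F\le\sqrt p$.

By Brunck et al. (2026), the maximum of $p$ numbers is computed exactly by a ReLU network with two hidden layers. Its biases can be deleted by homogeneity, using the scaling limit from A.2. Fix one such network. Its composition with $A$ is a combination of three-layer sub-networks whose number, widths and norms are bounded in terms of $p$. Theorem 2 reduces each of them to width $r$ at bounded cost. ∎

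### A.9 Proof of Theorem 3

The lower bound is Proposition 4 with $\nu=3m^{r-1}$, or $\Gamma\ge1$ if $M<2r$. For $m\le r+1$, the upper bound follows from Theorem 2. So assume $m\ge r+2$.

We apply the linear-dependence argument of Wang & Sun (2005) to large groups of neurons. The groups come from the same-type lemma of Bárány & Valtr (1998), in the following form. Given $r+1$ disjoint finite subsets of $\mathbb R^{r-1}$ whose union is in general position, one can keep a fraction at least $c_r>0$ of each so that the orientation of any $r$ points from distinct sets depends only on the sets they come from.

Let $\mathcal G_k$ consist of the functions
$$g(x)=u_0^Tx+\sum_{j=1}^k\sigma_j(u_j^Tx)_+,\qquad\sigma_j=\pm1,\qquad\sum_{j=0}^k\|u_j\|\le1.$$
By the Cauchy–Schwarz inequality, every member of $\mathcal B(3,M)$ is $(g)_+$ for some $g\in\mathcal G_M$. Conversely, rescaling each neuron shows that $(g)_+\in2\,\mathcal B(3,k+2)$ for $g\in\mathcal G_k$.

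**Groups.** Let $k\ge r+1$. We claim that there are disjoint sets $G_1,\dots,G_{r+1}\subseteq[k]$ of size at least $c'k$, with $c'=c_r/(2r+2)$, and signs $t_j$, such that
$$\text{for every }x\text{ there is an }i\text{ with }t_j\,u_j^Tx\ge0\text{ for all }j\in G_i. \tag{5}$$

First suppose that the $u_j$ are generic. Scale each by a nonzero real number so that its last coordinate is one. Apply the same-type lemma to $r+1$ disjoint groups of size $\lfloor k/(r+1)\rfloor$.

By Cramer's rule, the linear dependence among one vector from each resulting group has a fixed sign pattern. So there are signs $t_j$ such that every choice of $j_i\in G_i$ satisfies $\sum_i\lambda_it_{j_i}u_{j_i}=0$ for some positive $\lambda_i$. If (5) failed at $x$, we could choose all $t_{j_i}u_{j_i}^Tx<0$, a contradiction.

For arbitrary $u_j$, take generic approximations along which the groups and signs are constant. Property (5) passes to the limit.

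**Reduction.** For $I\subseteq[r+1]$, form $g_I$ by freezing every neuron $j\in\bigcup_{i\in I}G_i$. It becomes $u_j^Tx$ if $t_j=1$, and zero otherwise. If $I\ne\emptyset$, then $g_I\in\mathcal G_{k'}$ for some $k'\le(1-c')k$.

At any $x$, the index $i$ from (5) satisfies $g_I(x)=g_{I\triangle\{i\}}(x)$ for all $I$. Therefore
$$(g)_+=\sum_{I\ne\emptyset}(-1)^{|I|+1}(g_I)_+.$$
Each step multiplies the number of terms by less than $2^{r+1}$. After $O_r(1+\log(M/m))$ steps, every term has at most $m-2$ neurons in addition to its linear part. It then lies in $2\,\mathcal B(3,m)$. The total cost is at most $C(M/m)^\alpha$, and Lemma 1(a) completes the proof. ∎
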